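# Color or Collide: The Price of Decentralization in Competing Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a matching market with bandit feedback, one agent can signal to another only by blocking her, so information cannot travel against the priorities of the arms. We determine what this costs. The priorities split the agents into $L$ *tiers*, with information flowing only downward between tiers. Consider the number of rounds spent away from the agent-optimal stable matching. We show that the worst-case asymptotic ratio between decentralized learning and instance-optimal centralized learning is exactly
$$\rho_L=\frac{1}{1-(1-1/L)^L}.$$
Here "asymptotic" allows an additive $O(\log T/\Delta^2)$ term independent of the size of the market. The ratio is $1$ for one tier, $4/3$ for two, and $e/(e-1)$ for serial dictatorships. For reward regret we prove a dichotomy: decentralization is free with one tier, and has an unbounded price with two or more, given three agents and a spare arm. In serial dictatorship it can raise regret from $O(\log T/\Delta)$ to $\Omega(\log T/\Delta^2)$. The proofs identify decentralized learning algorithms with online algorithms in which the tiers arrive one at a time.

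## 1 INTRODUCTION

Competing bandits, introduced by Liu, Mania and Jordan (2020), model a platform on which agents learn their preferences over arms while competing for them. Sankararaman, Basu and Sankararaman (2021), henceforth SBS, removed the central arbiter. For serial dictatorship they gave a decentralized algorithm with regret $O(\log T/\Delta^2)$, and a lower bound of the same order in the horizon $T$ and the gap $\Delta$.

That lower bound also holds for centralized algorithms, so it does not say whether anything is lost with the arbiter. SBS named two obstacles to a sharper theory. An agent may be unable to anticipate the collisions caused by those above her, and nothing she learns can be passed up to them.

We show that the first obstacle can be removed at a cost of $o(\log T)$. The second cannot, and we compute its cost for arbitrary priorities. To our knowledge, this is the first separation between centralized and decentralized learning in this model.

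**Model Overview.** There are $N$ agents and $K\ge N$ arms. Each arm accepts its highest-priority proposer. An agent observes only her own reward and whether she was blocked.

**Objective.** We seek one decentralized algorithm whose coefficient of $\log T$ is close to the best centralized coefficient on every instance. We consider both the number of unstable rounds and the reward regret.

**Why is Decentralization Costly?** Two senior agents each need one unit of exploration on each of two spare arms. A junior agent needs either nothing or two units on each of these arms. An arbiter finishes in 2 units of time in the first case and 4 in the second.

The seniors cannot tell the cases apart. If they explore simultaneously, they shut the junior out, and the second case takes 6 units. If they take turns, the first case takes 4. Their best compromise is to overlap for $4/3$ units, which loses a factor $4/3$ in both cases. The seniors are solving an online edge coloring problem, in which rounds are colors and the junior is the future.

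**1. Algorithmic Contributions.**

**(i) From Online Schedules to Learning.** We give an anytime decentralized algorithm that executes any exploration schedule that can be computed tier by tier (Theorem 1). Conversely, every decentralized algorithm induces such schedules (Lemma 4). This also yields the exact centralized optimum in every market (Corollary 2).

**(ii) Coloring in Batches.** We construct schedules that lose an asymptotic factor $\rho_L$, and others that never lose more than a factor 2 (Theorem 3).

**2. Technical Contributions.**

**(i) The Exact Price.** No decentralized algorithm improves on $\rho_L$ when the tiers are large and there are enough spare arms (Theorem 5). Serial dictatorship is the worst case among all priority structures (Corollary 6).

**(ii) A Dichotomy for Reward Regret.** With at least three agents and a spare arm, the price for reward regret is either 1 or infinite. It is 1 exactly when there is one tier (Theorem 7).

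## 2 PROBLEM SETTING

A *market* has $N$ agents, $K\ge\max(N,2)$ arms, and a strict priority order over the agents at each arm. An *instance* is a matrix $\mu\in(0,1)^{N\times K}$ with distinct entries in each row.

In round $t$ the agents play a *profile* $a(t)\in[K]^N$. Agent $j$ is matched if she has the highest priority among those playing her arm $k$. She then receives an independent Bernoulli$(\mu_{jk})$ reward. Otherwise she learns that she was blocked and receives 0.

**Decentralized algorithms.** A centralized algorithm uses all past observations. In a decentralized algorithm, each agent uses only her own. Both may depend on the market and on shared randomness, but not on $\mu$ or $T$.

**Stable matching and regret.** Let $m=m_\mu$ be the agent-optimal stable matching, viewed as a profile. We call a round *unstable* if $a(t)\ne m$, and write $U_T(\mu)$ for the expected number of unstable rounds up to $T$.

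The regret $R_T^{(j)}$ of agent $j$ is $T\mu_{jm(j)}$ minus her expected total reward. Thus $R_T^{(j)}\le U_T$. Put $R_T=\sum_jR_T^{(j)}$.

An algorithm is *consistent* if $U_T(\mu)=o(T^\alpha)$ for every $\mu$ and $\alpha>0$. In serial dictatorship this is equivalent to every agent having regret at most $o(T^\alpha)$, by induction on rank (see also Xu et al., 2026).

Following SBS, an instance is *optimally stable* (OSB) if $m(j)$ is the best arm of every agent $j$. On these instances no agent has negative regret in any round.

**Tiers.** Draw an edge $j\to j'$ if some arm prefers $j$ to $j'$. The strongly connected components are the *tiers*. Every two agents are joined by an edge, so the tiers can be ordered $G_1,\dots,G_L$ with every arm preferring earlier tiers to later ones. Serial dictatorship is the case $L=N$.

Let $P_\ell=G_1\cup\dots\cup G_\ell$ and $A_\ell=m(G_\ell)$. Running deferred acceptance tier by tier shows that $m|_{P_\ell}$ depends only on the rows of $\mu$ in $P_\ell$. A pair $(j,k)$ with $j\in G_\ell$ and $k\ne m(j)$ is

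- *dominated* if $k\in A_1\cup\dots\cup A_{\ell-1}$,
- *internal* if $k\in A_\ell$,
- *open* otherwise.

Let $\Delta$ be the minimum of $|\mu_{jk}-\mu_{jm(j)}|$ over internal and open pairs. In serial dictatorship this is the gap of SBS.

**What must be learned.** Put $\kappa_{jk}=\mathrm{kl}(\mu_{jk},\mu_{jm(j)})$, where $\mathrm{kl}$ is the Bernoulli divergence. For an instance $\lambda$, let $F(\lambda)$ be the set of pairs $(j,k)$ such that row $j$ orders $k$ and $m(j)$ differently under $\lambda$ and $\mu$. A set $F$ is *critical* if $F=F(\lambda)$ for some $\lambda$ with $m_\lambda\ne m$.

A nonnegative matrix $x$ is *informative* for $\mu$ if
$$\sum_{(j,k)\in F}\kappa_{jk}x_{jk}\ge1\qquad\text{for every critical }F.\tag{1}$$
Let $\|x\|$ be the largest row or column sum of $x$, and define
$$D(\mu)=\min\{\|x\|:x\text{ is informative for }\mu\}.$$
In serial dictatorship, $D(\mu)$ is the norm of the matrix with entries $1/\kappa_{jk}$ on open pairs and zero elsewhere (Lemma 10).

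## 3 PLAN-TEST-REPAIR ALGORITHM

**Algorithm Overview.** The algorithm runs in phases. Each tier estimates its means and computes what the tiers above it will play. It fits its own exploration around theirs and tests the estimated matching. If the test fails, it explores on its own before exploiting.

**Notation.** A *schedule* $w$ for $\mu$ gives a nonnegative weight to each profile $a\ne m_\mu$. It stands for playing $a$ in $w(a)\log T$ rounds. Let $|w|$ be its total weight, and $x_{jk}(w)$ the weight of the profiles that match $j$ to $k$. We call $w$ informative if $x(w)$ is.

A *plan* assigns an informative schedule $w_\mu$ to every instance, with $|w_\mu|$ locally bounded in $\mu$. For $b\in[K]^{P_\ell}$, let $w[b]$ be the weight of the profiles extending $b$. A plan is *causal* if, for all $\ell$ and all $b\ne m_\mu|_{P_\ell}$, the weight $w_\mu[b]$ depends only on the rows of $\mu$ in $P_\ell$. The algorithm takes a causal plan as input.

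**Broadcast.** To send a bit from $j$ to $j'$, spend one round on each arm $k$. Agent $j'$ plays $k$, agent $j$ plays $k$ only if the bit is 1, and everyone else avoids $k$. Then $j'$ is blocked at least once exactly when the bit is 1 and $j\to j'$.

In a *sweep*, every agent sends every other agent a fixed-length table of the messages she knows, with a flag on each filled slot. After $N$ sweeps, each agent in $G_\ell$ knows the messages of $P_\ell$. In a fixed market, broadcasting $B$ bits takes $O(B)$ rounds.

**Phase $i=1,2,\dots$** consists of five blocks. All ties are broken by fixed common rules.

1. **Estimation.** In $Ki$ rounds of round robin, each agent samples each arm $i$ times. The success counts $S_{jk}$ are broadcast. Set
$$\hat\mu_{jk}=\frac{S_{jk}+k/(K+1)}{i+1}.$$
This is a valid instance. Put $\hat m=m_{\hat\mu}$, $\hat w=w_{\hat\mu}$ and $s_i=3i^2+i^{1.9}$.

2. **Planned exploration.** This block has $i^4$ rounds. Tier $\ell$ groups them by the partial profile $b$ that $P_{\ell-1}$ will play.
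   - If $b\ne\hat m|_{P_{\ell-1}}$, it divides the group among the extensions $b'\in[K]^{P_\ell}$ in proportions $\hat w[b']/\hat w[b]$, rounding each share up or down.
   - Otherwise, which includes $\ell=1$, it gives $\lfloor s_i\hat w[b']\rfloor$ rounds to each extension $b'\ne\hat m|_{P_\ell}$ while rounds remain. It plays $\hat m$ in the rest.

3. **Test.** The sample counts $n_{jk}$ and success counts from all planned blocks so far are broadcast. Let $\bar\mu_{jk}$ be the sample means. Tier $\ell$ *accepts* if, for every $r\le\ell$ and every instance $\lambda$ with $m_\lambda|_{P_r}\ne\hat m|_{P_r}$,
$$\sum_{j\in P_r}\sum_kn_{jk}\,\mathrm{kl}(\bar\mu_{jk},\lambda_{jk})\ge i^3+i^2.\tag{2}$$
An accepting tier takes its arms in $\hat m$ as its *final arms*.

4. **Repair.** For each $\ell=1,\dots,L$ there are $Ki^4$ rounds followed by a broadcast. Agents with final arms play them. If tier $\ell$ has none, it uses round robin to collect $i^4$ fresh samples per agent from each arm that is not final for $P_{\ell-1}$, and broadcasts the counts. Its final arms are its empirical agent-optimal stable matching on those arms. Lower agents without final arms play arm 1.

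5. **Exploitation.** Everyone plays her final arm for $\lceil e^{i^3}\rceil$ rounds.

All block lengths are fixed in advance. By causality, tier $\ell$ can compute every action of $P_\ell$ in blocks 2, 4 and 5 from the broadcasts it receives.

## 4 REGRET UPPER BOUND

Write $\langle g,w\rangle=\sum_ag(a)w(a)$.

**Theorem 1.** *For every causal plan, Plan-Test-Repair is a consistent decentralized algorithm. For every instance $\mu$ and every $g\ge0$ with $g(m_\mu)=0$,*
$$\limsup_{T\to\infty}\frac{\mathbb E\sum_{t\le T}g(a(t))}{\log T}\le\lim_{\eta\to0}\ \sup_{\|\mu'-\mu\|_\infty\le\eta}\langle g,w_{\mu'}\rangle.$$
*A centralized algorithm achieves the same for every plan, causal or not.*

Let $g_\mu(a)=\sum_j|\mu_{jm(j)}-r_j(a)|$, where $r_j(a)$ is the mean reward of $j$ under $a$. On an OSB instance this is the total regret of one round. Let $C(\mu)$ be the minimum of $\langle g_\mu,w\rangle$ over informative schedules.

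**Corollary 2.** *Every consistent algorithm has $\liminf U_T/\log T\ge D(\mu)$ on all instances, and $\liminf R_T/\log T\ge C(\mu)$ on OSB instances. Each bound is attained, on all such instances at once, by a consistent centralized algorithm. If $L=1$, these algorithms can be taken to be decentralized.*

Our main upper bound compares decentralized learning with this optimum.

**Theorem 3.** *For every market with at most $L$ tiers and every $\varepsilon\in(0,1]$, there is a consistent decentralized algorithm such that, on every instance,*
$$\limsup_{T\to\infty}\frac{U_T(\mu)}{\log T}\le(\rho_L+\varepsilon)\,D(\mu)+\frac{144}{\varepsilon^2\Delta^2}.$$
*There is also one with $\limsup U_T(\mu)/\log T\le2D(\mu)$ on every instance.*

The additive term has the order of the cost of a single comparison. In a serial dictatorship with means in $[1/4,3/4]$ and all gaps of order $\Delta$, we have $D=\Theta(K/\Delta^2)$. The choice $\varepsilon=K^{-1/3}$ then gives a ratio of at most $e/(e-1)+O(K^{-1/3})$.

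**Proof sketch of Theorem 3.** An optimal informative matrix can be chosen tier by tier (Appendix A). It remains to split this matrix into matchings while its rows arrive in $L$ batches. We first spread each column over $\rho_L\|x\|$ colors by water-filling. We then round the fractional matchings and color the small remainder greedily (Appendix C). The result is a causal plan, and Theorem 1 applies.

## 5 REGRET LOWER BOUND

For any algorithm and $a\ne m_\mu$, let $w_{\mu,T}(a)$ be the expected number of plays of $a$ up to time $T$, divided by $\log T$. The next lemma is the converse of Theorem 1.

**Lemma 4.** *(a) For a consistent algorithm, $(1+o(1))\,w_{\mu,T}$ is informative for $\mu$ as $T\to\infty$.*

*(b) For a decentralized algorithm, the joint law of the actions of $P_\ell$ depends only on the rows of $\mu$ in $P_\ell$.*

**Theorem 5.** *Let $L\ge1$, $0\le c<\rho_L$ and $B\ge0$. Let $M$ be a multiple of $L$ with $M>4B/(\rho_L-c)$. Suppose $K\ge N+M$, and the agents form $L$ groups of size at least $M$, with every arm preferring earlier groups to later ones. Then there are $L$ instances such that every consistent decentralized algorithm satisfies*
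$$\limsup_{T\to\infty}\frac{U_T(\mu)}{\log T}>c\,D(\mu)+\frac{B}{\Delta^2}$$
*on at least one of them.*

Define the *asymptotic price of decentralization* of a class of markets as the infimum of the $c\ge 0$ with the following property. For some $B$, every market in the class has a consistent decentralized algorithm with $\limsup U_T/\log T\le cD+B/\Delta^2$ on all instances.

**Corollary 6.** *The asymptotic price is $\rho_L$ for markets with at most $L$ tiers. It is $e/(e-1)$ for serial dictatorships, and also for the class of all markets.*

This follows from Theorems 3 and 5, because $\rho_L$ increases to $e/(e-1)$ and a large serial dictatorship can be cut into any given number of large groups.

For reward regret the loss can be much larger.

**Theorem 7.** *Fix a market with $N\ge3$ and $K\ge N+1$.*

*(a) If $L=1$, one consistent decentralized algorithm has $R_T/\log T\to C(\mu)$ on every OSB instance.*

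*(b) If $L\ge2$, then for every consistent decentralized algorithm, the supremum of $\limsup R_T/(C(\mu)\log T)$ over OSB instances is infinite.*

*(c) Suppose at least two agents lie outside the last tier, as in serial dictatorship. For every $\Delta\le1/8$ there are two OSB instances with gap $\Delta$ and*
$$C(\mu)\le\frac{3}{2\Delta}+4N^2K,$$
*such that every consistent decentralized algorithm has, on one of them,*
$$\limsup_{T\to\infty}\frac{R_T}{\log T}\ge\frac{1}{32\Delta^2}.$$

The exponent 2 in (c) is the largest possible, since $R_T\le NU_T$ and $2D\le K/\Delta^2$.

### 5.1 Comment on the Additive Term

The additive term in Theorem 3 cannot be dropped.

**Proposition 8.** *Consider a market with two tiers, at least 100 agents in the first, and $K\ge N+100$. No consistent decentralized algorithm has $\limsup U_T/\log T\le1.36\,D$ on all instances, although $\rho_2=4/3$.*

We do not determine the best ratio with no additive term. Over all markets it lies between $e/(e-1)$ and 2.

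## 6 MODEL EXTENSIONS

**Unknown priorities.** The agents can obtain distinct indices by competing for arm 1 for $N$ rounds, with each winner leaving. They then spend one round on each triple $(j,j',k)$, in which only $j$ and $j'$ play arm $k$, and broadcast the outcomes. Tier $\ell$ now knows how each arm orders $P_\ell$. The construction for Theorem 3 needs nothing else except an upper bound on $L$, and $N$ is one. So its guarantees hold with $e/(e-1)$ in place of $\rho_L$ when only $N$ and $K$ are known.

**An upward channel.** If broadcasts reach everyone, the agents can execute any plan. Hence $O((\log T)^{1/3}\log\log T)$ bits of upward communication restore the centralized optimum in a fixed market. Public observation of the matching provides such a channel.

## 7 RELATED WORK

After SBS, decentralized algorithms for general priorities were given by Basu et al. (2021), Liu et al. (2021), Zhang et al. (2022), and Kong and Li (2023). Wang and Li (2025) obtained the optimal order $O(N\log T/\Delta^2+K\log T/\Delta)$ for serial dictatorship. These results concern orders of growth, and some let agents observe the whole matching.

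Basu (2025) proved an instance-dependent lower bound for the number of rounds outside the set of stable matchings. The measure $U_T$ is used by Athanasopoulos et al. (2026).

The closest bandit work is that of Xu et al. (2026). They find the exact regret coefficients of *centralized* serial dictatorship on Gaussian OSB instances, and Corollary 2 is a counterpart for arbitrary priorities. They also show that exploring in parallel or in sequence changes who pays. Theorem 7(c) exploits this effect.

Our information constraints follow Graves and Lai (1997). Estimating an optimal allocation, following it, and falling back when a test fails is a standard design (Lattimore and Szepesvári, 2017). Lemma 9 is the improvement-cycle argument of Erdil and Ergin (2008).

The coloring tools come from online algorithms. Cohen, Peng and Wajc (2019) proved that $e/(e-1)$ is the optimal ratio for online bipartite edge coloring with large unknown degree. We use their bounded water-filling, and our hard instances follow their idea of letting the degree grow. The analysis for $L$ batches is new to our knowledge. The constant $1/\rho_L$ also governs multi-stage matching (Feng and Niazadeh, 2022). Our rounding adapts the negative-correlation argument of Blikstad et al. (2024).

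### 7.1 Comparison with Colliding Bandits

When a collision blocks everyone involved, agents can communicate in both directions (Boursier and Perchet, 2019). With common means, the centralized constant is then attainable (Wang et al., 2020). This corresponds to our one-tier case. Our results show that asymmetric collisions alone do not make decentralization costly. A cost arises only when *all* arms place one group of agents above the rest.

## 8 CONCLUSION

At the scale $\log T$, decentralized learning in a matching market is online scheduling, with priority in the role of arrival time. This gives the exact asymptotic price for instability and a dichotomy for reward regret. Our guarantees are asymptotic in $T$, with large instance-dependent lower-order terms, and we make no claim of computational efficiency. Finite-time versions remain open, as does the exact ratio with no additive term.

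## A Structure of the Critical Sets

**Lemma 9.** *Let $m=m_\lambda$. If every agent $j$ prefers the same set of arms to $m(j)$ under $\lambda$ and $\lambda'$, then $m_{\lambda'}=m$.*

*Proof.* Let $W_k$ be the set of agents who prefer $k$ to their arm in $m$. Stability of $m$ means that $W_k$ is empty if $k$ is unmatched, and that the holder of $k$ outranks all of $W_k$ otherwise. So $m$ is stable under $\lambda'$.

Suppose $m'=m_{\lambda'}$ differs from $m$ on a nonempty set $J$ of agents. By optimality of $m'$, each $j\in J$ lies in $W_{m'(j)}$. Every arm of $m'(J)$ is therefore matched in $m$, necessarily to a member of $J$. Hence $m'(J)=m(J)$.

For $k\in m(J)$, let $f(k)$ be the member of $W_k$ with the highest priority at $k$. Then $f(k)\in J$, since otherwise $f(k)$ and $k$ would block $m'$. So $k\mapsto m(f(k))$ maps $m(J)$ into itself and has a cycle.

Starting from $m$, give each arm $k$ on this cycle to $f(k)$. Under $\lambda$, some agents gain and none loses. An agent who prefers an arm $k$ to her new arm lies in $W_k$, so the holder of $k$ outranks her. The new matching is thus stable under $\lambda$, contradicting the optimality of $m$. ∎

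In particular, critical sets are nonempty, and $m_\lambda\ne m_\mu$ for *every* $\lambda$ whose set $F(\lambda)$ is critical. The critical sets depend only on the orderings of the rows of $\mu$. Hence they are locally constant, and $D$ and $\Delta$ are continuous in $\mu$.

**Lemma 10.** *Each open pair is a critical set by itself. There is an informative matrix $x^*(\mu)$ with $\|x^*\|=D(\mu)$ such that:*

1. *$x^*_{jk}=1/\kappa_{jk}$ on open pairs, $x^*_{jk}\le1/\kappa_{jk}$ on internal pairs, and all other entries vanish;*
2. *its rows in $P_\ell$ depend only on the rows of $\mu$ in $P_\ell$.*

*Proof.* Deferred acceptance returns the agent-optimal stable matching under any order of proposals. Let the tiers propose in turn. Later tiers never displace earlier ones. So $m_\lambda=m$ if and only if, for every $\ell$, the matching $m|_{G_\ell}$ is agent-optimal stable under $\lambda$ in the submarket formed by $G_\ell$ and the arms outside $A_1\cup\dots\cup A_{\ell-1}$.

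For a set $F$, let $F_\ell$ consist of its internal and open pairs from tier $\ell$. By Lemma 9 in each submarket, $F$ is critical if and only if some $F_\ell$ is. Whether $F_\ell$ is critical depends only on the rows in $P_\ell$.

The arm of an open pair is unmatched in its submarket, so reversing that pair creates a blocking pair. Thus (1) reduces to two conditions: $x_{jk}\ge1/\kappa_{jk}$ on open pairs, and the constraints from critical sets of internal pairs of a single tier. Any informative matrix can therefore be lowered to one with property 1.

The internal entries of tier $\ell$ lie in the rows $G_\ell$ and the columns $A_\ell$. All other nonzero entries of these rows and columns belong to open pairs of $P_\ell$. Choose the internal entries to minimize the largest of these row and column sums, subject to the constraints of tier $\ell$ and property 1. Different tiers affect different rows and columns, so the result minimizes $\|x\|$. It has property 2. ∎

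## B Analysis of the Algorithm

### B.1 Proof of Theorem 1

Fix $\mu$ and $g$. Constants may depend on these, on the market and on the plan. For each pair, draw the rewards of all planned blocks from one i.i.d. sequence, and use a fresh sequence for every other block.

**A good event.** Let $\mathcal E_i$ be the event that both of the following hold.

- For every phase $i'\in[\sqrt i,i]$, the estimate $\hat\mu$ is within $(i')^{-1/4}$ of $\mu$ in each entry.
- For every pair and every $n\in[i^2,i^5]$, the mean of the first $n$ entries of its planned sequence is within $i^{-1/2}$ of $\mu_{jk}$.

Hoeffding's inequality and a union bound give $\mathbb P(\mathcal E_i^c)=O(e^{-ci^{1/4}})$ for some $c>0$. In the next two steps, assume that $\mathcal E_i$ holds and $i$ is large.

**The plan is followed.** In each phase $i'\in[\sqrt i,i]$, the estimate has the same stable matching and critical sets as $\mu$. Its divergences are $\kappa_{jk}(1+O((i')^{-1/4}))$, and $|\hat w|=O(1)$.

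By induction on $\ell$, each $b\ne m|_{P_\ell}$ is played within $\ell$ of $s_{i'}\hat w[b]$ times. The rounds do not run out, because $s_{i'}=o((i')^4)$. Since $\hat w$ is informative for $\hat\mu$, every critical $F$ satisfies
$$\sum_F\kappa_{jk}n_{jk}\ge\sum_{\sqrt i\le i'\le i}\Big(s_{i'}\big(1-O((i')^{-1/4})\big)-O(1)\Big)\ge i^3+\frac{i^{2.9}}3-O(i^{2.75}).\tag{3}$$
The remaining rounds of the block play $m$, so $n_{jm(j)}\ge i^4/2$ for all $j$. All counts are at most $i^5$.

**Every tier accepts.** Suppose (2) fails for some $r$ and $\lambda$. Replace the rows of $\lambda$ outside $P_r$ by those of $\mu$. Then $F=F(\lambda)$ is critical and involves only $P_r$.

Pinsker's inequality, applied to the stable pairs in (2), gives $\lambda_{jm(j)}=\mu_{jm(j)}+O(i^{-1/2})$ for $j\in P_r$. Take $(j,k)\in F$ with $n_{jk}\ge i^2$. Then $\lambda_{jm(j)}$ lies between $\bar\mu_{jk}$ and $\lambda_{jk}$, so
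$$\mathrm{kl}(\bar\mu_{jk},\lambda_{jk})\ge\mathrm{kl}(\bar\mu_{jk},\lambda_{jm(j)})\ge\kappa_{jk}\big(1-O(i^{-1/2})\big).$$
Pairs with $n_{jk}<i^2$ contribute $O(i^2)$ to (3). The left side of (2) is therefore at least $i^3+i^{2.9}/3-O(i^{2.75})$. This exceeds $i^3+i^2$, a contradiction.

**Wrong exploitation is rare.** We now drop the assumption $\mathcal E_i$. Suppose the final arms differ from $m$, and let $\ell$ be the first tier where they do.

If tier $\ell$ accepted, then (2) holds for $r=\ell$ and $\lambda=\mu$. For fixed sample and success counts, the probability that the reward sequences produce those counts is at most $\exp(-\sum n_{jk}\mathrm{kl}(\bar\mu_{jk},\mu_{jk}))$. A union bound over the counts shows that this case has probability at most
$$(i^5+1)^{2NK}e^{-i^3-i^2}.$$

If tier $\ell$ did not accept, it ran its repair on the correct set of arms. So $i^4$ fresh samples misordered two means in some row, which has probability $O(e^{-c'i^4})$ for some $c'>0$.

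Both bounds remain summable after multiplication by $\lceil e^{i^3}\rceil$. All exploitation blocks together have finite expected cost.

**Summing the costs.** Estimation and broadcasts cost $O(i)$ in phase $i$. On $\mathcal E_i$, for large $i$, the repair rounds play $m$ and the planned block costs at most
$$s_i\sup_{\|\mu'-\mu\|_\infty\le i^{-1/4}}\langle g,w_{\mu'}\rangle+O(1).$$
Off $\mathcal E_i$, these blocks contribute $O(i^4)\,\mathbb P(\mathcal E_i^c)=O(1)$ in expectation.

If $T$ lies in phase $i$, then $\log T\ge(i-1)^3$, while $\sum_{i'\le i}s_{i'}=(1+o(1))i^3$. This proves the bound. Taking $g=\mathbf 1\{a\ne m\}$ proves consistency.

A centralized algorithm runs the same procedure with all agents treated as one tier and all messages shared directly. Every plan is then causal. ∎

### B.2 Proof of Corollary 2

Let $g_\mu$ denote either the reward cost of Section 4 or $\mathbf 1\{a\ne m_\mu\}$. In both cases it is continuous in $\mu$ and positive off $m_\mu$. Let $w_\mu$ minimize $\langle g_\mu,w\rangle$ over informative schedules. Lemma 4(a) shows that the minimum is a lower bound for every consistent algorithm.

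As $\mu'\to\mu$, the schedule $(1+o(1))w_\mu$ is informative for $\mu'$, and $g_{\mu'}=(1+o(1))g_\mu$. Hence
$$\langle g_\mu,w_{\mu'}\rangle\le(1+o(1))\langle g_\mu,w_\mu\rangle.$$
So $|w_\mu|$ is locally bounded, and Theorem 1 attains the minimum. When $L=1$ the plan is causal.

It remains to check that the least weight of an informative schedule is $D(\mu)$. Every schedule has $|w|\ge\|x(w)\|$. Conversely, by the Birkhoff–von Neumann theorem, $x^*$ is a nonnegative combination of partial matchings with total weight at most $\|x^*\|$. Since $K\ge N$, each extends to a matching of all agents. ∎

## C Online Coloring and Proof of Theorem 3

The rows of a nonnegative matrix $x$ arrive in batches $G_1,\dots,G_L$, some possibly empty. Let $D_\ell$ be the norm of the first $\ell$ batches. Initial zero batches can be ignored, so assume $D_1>0$.

A *coloring* assigns to each entry a set $S_{jk}$ of measure $x_{jk}$ in a fixed measure space. Sets in the same row or column must be disjoint, and zero entries receive the empty set. Its *size* is the measure of the union. It is *online* if the sets of batch $\ell$ depend only on the first $\ell$ batches.

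The *greedy* coloring gives each entry in turn the leftmost available part of $[0,\infty)$. At most $2(\|x\|-x_{jk})$ of the line is unavailable to $(j,k)$, so greedy has size at most $2\|x\|$.

### C.1 Fractional Coloring

**Lemma 11.** *Let $\rho=\rho_L$. One can construct online step functions $f_{jk}\ge0$, supported on $[0,\rho D_\ell)$ for $j\in G_\ell$, with*
$$\int f_{jk}=x_{jk},\qquad f_{jk}\le\frac{x_{jk}}{D_\ell},\qquad\sum_jf_{jk}\le1.$$

*Proof.* Fix a column $k$. Put
$$y_\ell=\sum_{j\in G_\ell}x_{jk},\qquad Y_\ell=y_1+\dots+y_\ell\le D_\ell,\qquad\theta_\ell=y_\ell/D_\ell.$$
Start from $p_0=0$. On $I_\ell=[0,\rho D_\ell)$ define
$$p_\ell=\max\{p_{\ell-1},\ \min\{h_\ell,\ p_{\ell-1}+\theta_\ell\}\},$$
and set $p_\ell=0$ elsewhere. Choose the water level $h_\ell\ge0$ so that $\int(p_\ell-p_{\ell-1})=y_\ell$. This is possible because the integral grows continuously from 0 to $\rho y_\ell$.

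For $j\in G_\ell$, set $f_{jk}=(x_{jk}/y_\ell)(p_\ell-p_{\ell-1})$, or zero if $y_\ell=0$. All the claims are now clear except $p_L\le1$.

Let $Q_\ell(h)=\int\min\{p_\ell,h\}$ and $\psi_\ell(h)=1-(1-h/\ell)^\ell$. For $h\in[0,1]$, the value $\psi_\ell(h)$ is at most $h$ and is nonincreasing in $\ell$. We prove by induction, starting from $Q_0=Y_0=0$, that
$$Q_\ell(h)\ge Y_\ell\min\{1,\rho\psi_\ell(h)\}\qquad\text{for all }h\in[0,1].\tag{4}$$
Write $\theta=\theta_\ell$.

*Case 1: $h\ge h_\ell$.* All new mass lies below level $h$. So $Q_\ell(h)=Q_{\ell-1}(h)+y_\ell$, and (4) follows.

In the other two cases $h<h_\ell$, so $\min\{p_\ell,h\}=\min\{p_{\ell-1}+\theta,h\}$ on $I_\ell$.

*Case 2: $h<h_\ell$ and $h\le\theta$.* Then $Q_\ell(h)=\rho D_\ell h\ge\rho Y_\ell\psi_\ell(h)$.

*Case 3: $\theta<h<h_\ell$.* Then $Q_\ell(h)=\rho y_\ell+Q_{\ell-1}(h-\theta)$. If $Q_{\ell-1}(h-\theta)\ge Y_{\ell-1}$, this is at least $Y_\ell$. Otherwise $\ell\ge2$, and the induction hypothesis gives
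$$Q_\ell(h)\ge\rho\Big[Y_\ell-Y_{\ell-1}\Big(1-\frac{h-\theta}{\ell-1}\Big)^{\ell-1}\Big].$$
Now $Y_{\ell-1}=Y_\ell-\theta D_\ell\le(1-\theta)Y_\ell$. By the inequality of arithmetic and geometric means,
$$(1-\theta)\Big(1-\frac{h-\theta}{\ell-1}\Big)^{\ell-1}\le\Big(1-\frac h\ell\Big)^\ell.$$
This proves (4).

Finally, $\rho\psi_L(1)=1$. So $\int\min\{p_L,1\}\ge Y_L=\int p_L$, which forces the step function $p_L$ to be at most 1. ∎

### C.2 Rounding

**Lemma 12.** *For every $\delta>0$ there is an online coloring of size at most*
$$(1+\delta)\rho_L\|x\|+12\sqrt{x_{\max}\|x\|/\delta},$$
*where $x_{\max}$ is the largest entry of $x$.*

*Proof.* Number the rows in order of arrival. Fix $\omega\ge0$, and put
$$z_{jk}=\frac{f_{jk}(\omega)}{1+\delta},\qquad q_{jk}=1-\sum_{j'<j}z_{j'k},\qquad u_{jk}=\frac{z_{jk}}{q_{jk}}.$$
By Lemma 11, $\sum_kz_{jk}\le1$ and $q_{jk}\ge z_{jk}+\delta/(1+\delta)$. So $u_{jk}<1$. For $j\in G_\ell$ we also have
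$$u_{jk}\le\sigma_\ell^2,\qquad\text{where }\sigma_\ell=\sqrt{x_{\max}/(\delta D_\ell)}.$$

**A random matching.** Initially all columns are *alive*. When row $j$ arrives, let $X_k$ indicate that column $k$ is alive, and put $H=\sum_ku_{jk}X_k$. The row takes at most one alive column, choosing $k$ with probability $v_k=u_{jk}/\max\{1,H\}$. The chosen column dies. Every other alive column $k$ dies independently with probability $b_k$, where
$$(1-v_k)(1-b_k)=1-u_{jk}.$$

Given the past, a set $S$ of alive columns survives this step with probability
$$\Big(1-\sum_{k\in S}v_k\Big)\prod_{k\in S}(1-b_k)\le\prod_{k\in S}(1-u_{jk}),$$
with equality if $|S|=1$. Hence, when row $j$ arrives,
$$\mathbb EX_k=q_{jk},\qquad\mathbb E\prod_{k\in S}X_k\le\prod_{k\in S}q_{jk}.\tag{5}$$

**Each entry loses little.** Fix $j\in G_\ell$, drop this index, and suppose $\sigma=\sigma_\ell\le1$. We have
$$e^{H/\sigma}=\prod_{k'}\big(1+(e^{u_{k'}/\sigma}-1)X_{k'}\big),$$
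whose expansion has nonnegative coefficients. Using (5) and $e^y-1\le y+y^2$ on $[0,1]$,
$$\mathbb E[X_ke^{H/\sigma}]\le q_ke^{u_k/\sigma}\exp\Big(\sum_{k'}q_{k'}(e^{u_{k'}/\sigma}-1)\Big)\le q_k\,e^{\sigma+1/\sigma+1}.$$
Since $y_+\le\sigma e^{y/\sigma-1}$ for all real $y$, we get $\mathbb E[X_k(H-1)_+]\le3\sigma q_k$. Also $1/\max\{1,H\}\ge1-(H-1)_+$. Therefore
$$(1-3\sigma_\ell)\,z_{jk}\le\mathbb P(j\text{ takes }k)\le z_{jk}.\tag{6}$$
This also holds when $\sigma_\ell>1$, since the left side is then nonpositive.

**The coloring.** Let a color be a pair $(\omega,\xi)$, where $\xi$ is the random seed of the process above. Use the measure $(1+\delta)\,d\omega\,\mathbb P(d\xi)$. Give $(j,k)$ the colors in which $j$ takes $k$. This rule is online, respects rows and columns, and uses measure at most $(1+\delta)\rho_L\|x\|$.

By (6), an entry in batch $\ell$ falls short by an amount $x'_{jk}\in[0,3\sigma_\ell x_{jk}]$. Each row sum of $x'$ is at most $3\sqrt{x_{\max}\|x\|/\delta}$. In the notation of Lemma 11, each column sum is at most
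$$3\sqrt{x_{\max}/\delta}\sum_{\ell:\,y_\ell>0}\frac{y_\ell}{\sqrt{Y_\ell}}\le6\sqrt{x_{\max}\|x\|/\delta}.$$
Color $x'$ greedily on a separate copy of $[0,\infty)$. ∎

### C.3 Proof of Theorem 3

Color the matrix $x^*(\mu)$ of Lemma 10 online, with the tiers as batches. Turn each color into a profile as follows. Agent $j$ is *assigned* arm $k$ if the color lies in $S_{jk}$, and she then plays $k$. A tier with no assigned member plays $m$. In any other tier $\ell$, the unassigned members play the first arm of $A_\ell$ that is not assigned to a member of $G_\ell$. Such an arm exists whenever someone in the tier is unassigned, because $|A_\ell|=|G_\ell|$.

An agent $j\in G_\ell$ who is assigned $k$ is matched to it, for the following reasons.

- Other assigned agents play other arms.
- Unassigned agents of her own tier avoid $k$.
- Unassigned agents of higher tiers play arms that are dominated for $j$, and $x^*$ vanishes on dominated pairs.
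- Lower tiers cannot block her.

For $a\ne m$, let $w_\mu(a)$ be the measure of the colors with profile $a$. Then $x(w_\mu)\ge x^*$, so $w_\mu$ is informative. Its weight is at most the size of the coloring. In every color, the actions of $P_\ell$ depend only on the rows in $P_\ell$, which gives causality.

Pinsker's inequality gives $x^*_{\max}\le1/(2\Delta^2)$. Apply Lemma 12 with $\delta=\varepsilon/4$. Since $\rho_L<2$,
$$|w_\mu|\le\Big(\rho_L+\frac\varepsilon2\Big)D+24\sqrt{\frac{x^*_{\max}D}{\varepsilon}}\le(\rho_L+\varepsilon)D+\frac{288\,x^*_{\max}}{\varepsilon^2}\le(\rho_L+\varepsilon)D+\frac{144}{\varepsilon^2\Delta^2}.$$
The greedy coloring gives $|w_\mu|\le2D$ instead. Both bounds are continuous in $\mu$. Apply Theorem 1 with $g=\mathbf 1\{a\ne m\}$. ∎

## D Proofs of the Lower Bounds

### D.1 Proof of Lemma 4

(a) Let $F$ be critical. Obtain an instance $\lambda$ from $\mu$ by moving each entry in $F$ to the other side of $\mu_{jm(j)}$, within distance $\eta$ of it. By Lemma 9, $m_\lambda\ne m$.

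Let $E$ be the event that $a(t)\ne m$ in at least $T/2$ rounds. Markov's inequality gives
$$\mathbb P_\mu(E)+\mathbb P_\lambda(E^c)\le2\big(U_T(\mu)+U_T(\lambda)\big)/T.$$
By the Bretagnolle–Huber inequality, the left side is at least $\frac12\exp(-\mathrm{KL}(\mathbb P_\mu,\mathbb P_\lambda))$. Consistency then gives $\mathrm{KL}(\mathbb P_\mu,\mathbb P_\lambda)\ge(1-o(1))\log T$.

Blocking is determined by the profile, so the chain rule gives
$$\mathrm{KL}(\mathbb P_\mu,\mathbb P_\lambda)=\log T\sum_Fx_{jk}(w_{\mu,T})\,\mathrm{kl}(\mu_{jk},\lambda_{jk}).$$
Let $T\to\infty$ and then $\eta\to0$. There are finitely many critical sets, so (a) follows.

(b) Only a member of $P_\ell$ can block a member of $P_\ell$. By induction on $t$, the actions and observations of $P_\ell$ are functions of its own reward sequences and the algorithm's randomness. ∎

### D.2 Proof of Theorem 5

In this and the remaining proofs, every agent has $\mu_{jj}=1/2$. Entries not otherwise specified are *easy*: they are fixed, distinct within each row, and lie in $(0,1/4]$. Specified entries lie in $(1/4,1/2)$. So the instances are OSB, with $m(j)=j$.

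We use $2\gamma^2\le\mathrm{kl}(\frac12-\gamma,\frac12)\le4\gamma^2$. In particular, easy pairs have $1/\kappa\le8$. The matrix with entry $1/\kappa_{jk}$ at every pair with $k\ne j$ is informative.

**The instances.** Call arms $N+1,\dots,N+M$ *contested*. Select $M$ agents from group 1 and $M/L$ agents from each other group. Put $d_\ell=(1-1/L)^{L-\ell}$, with $d_L=1$. Then
$$d_1+\frac1L\sum_{\ell=2}^rd_\ell=d_r,\qquad\frac1L\sum_{r=1}^Ld_r=\frac1{\rho_L}.\tag{7}$$

Let $\tau$ be large. Below, $O(1)$ terms are bounded as $\tau\to\infty$, uniformly over algorithms. For each selected agent $j$ of group $\ell$, fix a *hard* row with distinct entries and $1/\kappa_{jk}\in[\tau d_\ell,\tau d_\ell+1]$ on every contested arm. In instance $\mu^r$, the selected agents of groups $1,\dots,r$ have their hard rows, and all other rows are easy.

By (7), the matrix $(1/\kappa_{jk})$ has all row and column sums at most $M\tau d_r+O(1)$. Hence
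$$D(\mu^r)\le M\tau d_r+O(1),\qquad\Delta(\mu^r)^{-2}\le4\tau d_r+O(1).$$

**Each prefix must finish early.** Suppose an algorithm has $\limsup U_T/\log T\le cD+B/\Delta^2$ on all $L$ instances. Let $J_r(t)$ indicate that some agent of groups $1,\dots,r$ does not play her stable arm in round $t$.

These groups form a union of initial tiers, and their rows agree in $\mu^r$ and $\mu^L$. By Lemma 4(b),
$$\limsup_{T\to\infty}\frac{\mathbb E_{\mu^L}\sum_{t\le T}J_r(t)}{\log T}\le(cM+4B)\,\tau d_r+O(1).\tag{8}$$

**Too few samples fit.** Let $Z(t)$ count the selected agents matched to contested arms in round $t$. We claim that
$$Z(t)\le\frac ML\sum_{r=1}^LJ_r(t).\tag{9}$$
If $J_1(t)=1$, the right side is $M$, the number of contested arms. Otherwise group 1 contributes nothing. Each group $r\ge2$ contributes at most $M/L$, and only if $J_r(t)=1$.

Pairs with contested arms are open. Lemmas 4(a) and 10, together with (7), give
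$$\liminf_{T\to\infty}\frac{\mathbb E_{\mu^L}\sum_{t\le T}Z(t)}{\log T}\ge M^2\tau.$$
Combining this with (7), (8) and (9),
$$M^2\tau\le\frac{M(cM+4B)\,\tau}{\rho_L}+O(1).$$
Since $c+4B/M<\rho_L$, this is false for large $\tau$. ∎

### D.3 Proof of Theorem 7

Part (a) is contained in Corollary 2. For the rest, let $s=N+1$ be a spare arm. A triple denotes the arms of agents $1,2,3$, with everyone else on her stable arm.

Each easy pair can be covered by a matching of weight 8, and any profile costs at most $N/2$. So covering all easy pairs costs at most $4N^2K$.

**Part (c).** Label the agents so that 1 and 2 lie outside the last tier and 3 lies in it. In both instances, $\mu_{1s}=\mu_{23}=\frac12-\Delta$. In instance A, also $\mu_{31}=\frac12-\Delta$. In instance B, instead $\mu_{3s}=\frac12-\Delta$. Let $\kappa=\mathrm{kl}(\frac12-\Delta,\frac12)$.

In A, weight $1/\kappa$ on $(s,3,1)$ covers the three hard pairs. In B, weight $1/\kappa$ on each of $(s,2,3)$ and $(1,3,s)$ does so. Both cost $3\Delta/\kappa\le3/(2\Delta)$. This proves the bound on $C$.

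Under a decentralized algorithm, the actions of agents 1 and 2 have the same joint law in A and B. The pair $(2,3)$ is open, so agent 2 plays arm 3 in at least $(1-o(1))\log T/\kappa$ rounds in expectation. In each such round, one of the following occurs.

- Agent 1 plays arm 1. In A, agent 3 is then shut out of both her good arms and loses at least $1/4$.
- Agent 1 plays arm $s$. The same then happens to agent 3 in B.
- Agent 1 plays another arm, and loses at least $1/4$ in both instances.

No agent ever has negative regret. Therefore
$$R_T(\mathrm A)+R_T(\mathrm B)\ge(1-o(1))\frac{\log T}{4\kappa}\ge(1-o(1))\frac{\log T}{16\Delta^2}.$$

**Part (b).** Letting $\Delta\to0$ in (c) settles every market except those with exactly one agent outside the last tier. Call her agent 1. Label two other agents 2 and 3 so that arm 3 prefers agent 2.

For $0<\gamma<\eta\le1/8$, set $\mu_{1s}=\frac12-\eta$ and $\mu_{23}=\mu_{31}=\frac12-\gamma$. Let $\kappa=\mathrm{kl}(\frac12-\gamma,\frac12)$. Weight $1/\kappa$ on $(s,3,1)$ covers the hard pairs, so
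$$C\le3\eta/\kappa+4N^2K.$$

Let $\beta$ be the limit superior of the expected number of rounds with $a_1(t)\ne1$, divided by $\log T$. By Lemma 4(b), $\beta$ does not depend on $\gamma$. If $\beta=\infty$, the regret of agent 1 already proves the claim.

Otherwise, note that $\{(2,3)\}$ is critical, because reversing this pair makes it a blocking pair. So in at least $(1/\kappa-\beta-o(1))\log T$ rounds in expectation, agent 2 holds arm 3 while agent 1 holds arm 1. Agent 3 loses at least $1/4$ in each of them.

As $\gamma\to0$, the resulting lower bound on the ratio tends to $1/(12\eta)$. Since $\eta$ is arbitrary, the ratio is unbounded. ∎

### D.4 Proof of Proposition 8

Let $c=1.36$ and $M=100$, and suppose the ratio $c$ is achieved. In instance $\mu^0$, give each of $M$ agents of the first tier her own contested arm, with $1/\kappa=\tau$. Then $D(\mu^0)\le\tau+O(1)$.

For contested arms $k\ne k'$, obtain $\mu^{kk'}$ by also giving one agent of the second tier $1/\kappa\in[\tau,\tau+1]$ on both arms. Then $D(\mu^{kk'})\le2\tau+O(1)$.

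Let $Z(t)$ count the contested arms played by the first tier. The actions of this tier have the same law in all these instances. Write $\overline Y=\mathbb E\sum_{t\le T}Y(t)/\log T$. For large $T$,
$$\overline Z\ge M\tau-1,\qquad\overline{\mathbf 1\{Z>0\}}\le c\tau+O(1).$$
By the Cauchy–Schwarz inequality,
$$\overline{Z(Z-1)}\ge\overline Z\left(\frac{\overline Z}{\overline{\mathbf 1\{Z>0\}}}-1\right)\ge M^2\tau\Big(\frac1c-\frac1M\Big)-O(1).$$
So for some fixed $k\ne k'$ and infinitely many $T$, the first tier occupies both arms in at least $(\tau(1/c-1/M)-O(1))\log T$ rounds in expectation.

Under $\mu^{kk'}$ these rounds are unstable. They are disjoint from the unstable rounds in which the second-tier agent holds $k$ or $k'$, whose expected number is at least $(2\tau-o(1))\log T$. Letting $\tau\to\infty$ gives $2c\ge2+1/c-1/M$. But the left side is $2.72$ and the right side exceeds $2.725$. ∎
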